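# Second-Order Optimal Stochastic Approximation for Online Principal Component Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Li, Wang, Liu and Zhang showed that online principal component analysis (PCA) with subgaussian data is minimax optimal up to a factor of order $\log N$. We show that the true price of working online is additive, and we determine its order. Under their distributional assumptions, a randomly initialized method with $O(d)$ storage and $O(d)$ work per sample attains the leading risk term of classical PCA with constant one. For a fixed relative eigengap and $\log N\le d$, its remainder is $O(d^2\log N/N^2)$, and no failure event is excluded from the risk. This remainder cannot be improved. In the spiked Gaussian model with strength $\theta$, every one-pass method with $o(d^2)$ bits of memory loses about $(d/\theta^2)\log(N\theta^2/d)$ samples relative to classical PCA, even if it is given a warm start. From a warm start, Oja's iteration attains this constant.

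**Keywords:** Online PCA, Stochastic approximation, Second-order efficiency, Deficiency, Memory lower bound.

## 1 Introduction

Consider a centered random vector $X\in\mathbb R^d$ whose covariance $\Sigma$ has eigenvalues $\lambda_1>\lambda_2\ge\dots\ge\lambda_d$ and eigenvectors $u_1,\dots,u_d$. The principal component $u^*=u_1$ solves the nonconvex stochastic program

$$\max_{\|u\|=1}\ \mathbb E\,(X^\top u)^2. \tag{1.1}$$

Given $N$ independent copies of $X$, classical PCA replaces the expectation by a sample average. For a fixed subgaussian distribution, its risk $\mathbb E\sin^2\angle(\hat u,u^*)$ is asymptotic to $V/N$ (Anderson, 1963; Davis, 1977), where

$$V=\sum_{k=2}^d\frac{\mathbb E[(X^\top u_1)^2(X^\top u_k)^2]}{(\lambda_1-\lambda_k)^2}. \tag{1.2}$$

The classical method stores a $d\times d$ matrix. The iteration of Oja (1982) stores one vector:

$$u\ \leftarrow\ \frac{u+\beta XX^\top u}{\|u+\beta XX^\top u\|}. \tag{1.3}$$

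The main result of Li, Wang, Liu and Zhang (2018, Theorem 3) concerns (1.3) with a uniformly random start. Under scaling conditions on $d$, $N$ and the spectrum, it gives an event $\mathcal A_*$ of probability at least $1-2\delta$ such that

$$\mathbb E\big[\tan^2\angle(\hat u,u^*);\mathcal A_*\big]\le C\,\frac{\lambda_1}{\lambda_1-\lambda_2}\sum_{k=2}^d\frac{\lambda_k}{\lambda_1-\lambda_k}\cdot\frac{\log N}{N}. \tag{1.4}$$

They asked whether online PCA can be optimal. Later work removed the logarithm and made progress on the constant. Once the leading terms agree, the natural measure of performance is the *deficiency* of Hodges and Lehmann (1970): *how many extra samples does an online method need in order to equal classical PCA?* We show that the answer has order $d\log N$ for a fixed relative eigengap.

### 1.1 Related Literature

For bounded data, Jain et al. (2016), Allen-Zhu and Li (2017), and Huang, Niles-Weed and Ward (2021) analyze Oja's iteration at the accuracy of matrix concentration bounds. Subgaussian data are treated by Liang (2021), Kumar and Sarkar (2024), and Xu and Li (2026). Averaging in the manner of Polyak and Juditsky (1992) is applied to PCA by Tripuraneni et al. (2018) and by Pham, Rinaldo and Sarkar (2026). We compare with these results in §2.3.

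Our estimator keeps a running estimate of the empirical gradient at an average of the query points. This idea appears in implicit gradient transport (Arnold et al., 2019) and in ROOT-SGD (Li, Mou, Wainwright and Jordan, 2022). The latter has leading constant one and a remainder of order $N^{-3/2}$ on strongly convex problems. We obtain a smaller remainder by letting the feedback gain *increase* as the stream runs out.

In the spiked model, the high-dimensional dynamics of Oja's iteration follow known differential equations (Biehl and Schlösser, 1998; Wang, Mattingly and Lu, 2017), from which the constant in Theorem 3 can be anticipated. Dey (2026) shows that the iteration needs order $d\log d$ samples to leave a random start. These results concern particular update rules. Our lower bound covers all rules with limited memory, and the loss it describes continues after the start has been forgotten.

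Memory–precision tradeoffs are known for noiseless or nearly noiseless regression (Sharan, Sidford and Valiant, 2019; OpenAI, 2026). The latter work proves an $\Omega(d\log(1/\epsilon))$ sample bound. In PCA the corresponding term lies beneath a much larger statistical term and has to be separated from it. For this we use the loss of Fisher information, following Rao (1961); Barnes, Han and Özgür (2020) use Fisher information under communication constraints. We also borrow Wishart conditioning from query lower bounds (Braverman et al., 2020) and the multiple-instance argument from lower bounds with advice (Chung et al., 2020).

### 1.2 Our Contributions

- **An upper bound with the exact leading term.** Theorem 1 replaces the right side of (1.4) by $V/N$ plus a remainder. In the regime of (1.4), the remainder is that right side multiplied by $O(m/N)$, where $m\asymp(d+\log N)\lambda_1^2/(\lambda_1-\lambda_2)^2$. The bound covers the full expectation and requires only $N\gtrsim m\log N$.

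- **A matching lower bound.** Theorem 2 shows that the remainder, including its logarithm, is necessary for every one-pass method with $o(d^2)$ bits. Classical PCA has no such logarithm.

- **The sharp constant.** Theorem 3 shows that, in the spiked model with a warm start, Oja's iteration attains the constant in Theorem 2.

**Organization.** The algorithm and theorems are in §2 and the main proofs in §3. We conclude in §4. The appendices prove the auxiliary propositions.

**Notation.** The letter $C$ denotes positive absolute constants that may vary. We write $[x]_k$ for a coordinate, $x_\perp=x-[x]_1e_1$, and $\|Y\|_{L^2}=(\mathbb E\|Y\|^2)^{1/2}$. The orthogonal projection onto a subspace $E$ is $P_E$. Conditional expectation given everything before sample $t$ is $\mathbb E_{t-1}$.

## 2 Main Results

The algorithm receives $N$, a lower bound $\Delta\in(0,\lambda_1-\lambda_2]$ on the eigengap, and an upper bound $\bar\lambda\ge\lambda_1$. With $C_0$ a large absolute integer, put

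$$m=\left\lceil (d+\log N)\frac{\bar\lambda^2}{\Delta^2}\right\rceil,\qquad n_0=C_0m,\qquad J=\lceil6\log N\rceil,\qquad T=N-2Jn_0 .$$

An *epoch of length $k$* consists of $k$ steps of (1.3) with $\beta=12/(k\Delta)$.

**Algorithm 1** (Online PCA with residual feedback)

1. Start uniformly on the sphere and run $2J$ epochs of length $n_0$. Label the remaining samples $X_1,\dots,X_T$.
2. Continue with epochs of lengths $2n_0,4n_0,\dots$, and stop at the last epoch end $n\le T/2$. The *pilot* $p_t$ is the iterate at the latest epoch end before sample $t$.
3. In parallel, on the same samples, start from $y_0=S_0=0$ and compute, for $t=1,\dots,T$,
$$
\begin{aligned}
v_t&=\eta_t(I-p_tp_t^\top)y_{t-1},& w_t&=p_t+v_t,\\
y_t&=y_{t-1}+X_tX_t^\top w_t-(X_t^\top p_t)^2w_t,\qquad& S_t&=S_{t-1}+w_t .
\end{aligned}
$$
Here $\eta_t=0$ for $t\le n$, and $\eta_t=32/(\Delta(T-t+n_0))$ for $t>n$.
4. Return $\hat u=S_T/\|S_T\|$.

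The method stores a constant number of vectors and uses $O(d)$ operations per sample.

### 2.1 Distributional Assumptions

Write $\|Y\|_{\psi_a}=\sup_{q\ge1}q^{-1/a}(\mathbb E|Y|^q)^{1/q}$ for $a=1,2$. We keep the two assumptions of Li et al. (2018).

**Assumption 1.** The samples are independent copies of $X=\Sigma^{1/2}Z$, where $\mathbb EZ=0$, $\mathbb EZZ^\top=I$, and $\|v^\top Z\|_{\psi_2}\le1$ for all unit vectors $v$.

**Assumption 2.** $\lambda_1>\lambda_2$.

### 2.2 Finite-Sample Bounds and Their Optimality

Define

$$W=\frac{\lambda_1}{\Delta}\left(\frac{\lambda_1}{\Delta}+\sum_{k=2}^d\frac{\lambda_k}{\lambda_1-\lambda_k}\right).$$

**Theorem 1** (Main result: second-order risk bound from a random start). *There are absolute constants $C_0,C_1,C$ such that, under Assumptions 1 and 2, if $N\ge C_1m\log N$, the output of Algorithm 1 satisfies*

$$\mathbb E\sin^2\angle(\hat u,u^*)\le\frac VN+C\,\frac{W\,m\log N}{N^2}. \tag{2.1}$$

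**Remarks.** Take $\Delta=\lambda_1-\lambda_2$ and $\bar\lambda=\lambda_1$.

(i) The spectral conditions attached to (1.4) keep $\lambda_2/\lambda_1$ away from zero. In that case $W$ is comparable to the coefficient of $\log N/N$ in (1.4). Theorem 1 itself needs no such condition.

(ii) Conditions (2.12) and (2.13) of Li et al. together require $N\gtrsim d\lambda_1^2\Delta^{-2}\log^2N$. Up to constants, this implies our sample-size condition.

(iii) Since $V\le CW$, the right side of (2.1) is always at most $CW/N$. Hence the event $\{\sin^2\le1/2\}$ has probability at least $1-CW/N$, and on it $\tan^2\le2\sin^2$. This recovers a bound of the form (1.4) without the logarithm.

**A matching lower bound.** Consider the spiked Gaussian model

$$X\sim N(0,I+\theta uu^\top),\qquad \|u\|=1,\quad 0<\theta\le1 . \tag{2.2}$$

Here $V=(d-1)(1+\theta)/\theta^2$.

An *$s$-bit method* keeps a state in $\{0,1\}^s$ between samples. Its updates and its output are arbitrary measurable functions, which may depend on the time, on $\theta$ and $N$, and on a free random tape. We say that it has a *warm start of length $t_0$* if, in addition, it may consult the first $t_0$ samples at any later time without storing them.

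**Theorem 2** (Lower bound). *For each $\varepsilon\in(0,1)$ there is $C_\varepsilon$ with the following property. Suppose $d\ge C_\varepsilon$, $s\le d^2/C_\varepsilon$ and $N\ge t_0\ge C_\varepsilon V$. In model (2.2), every $s$-bit method, even one with a warm start of length $t_0$, satisfies*

$$\sup_u\mathbb E\sin^2\angle(\hat u,u)\ge\frac VN+\frac V{N^2}\left[(1-\varepsilon)\frac d{\theta^2}\log\frac N{t_0}-6V\right]. \tag{2.3}$$

**Theorem 3** (Sharpness of the constant). *In model (2.2), suppose $\log N\le d$ and $N\ge t_0\ge C_2V$, where $C_2$ is a large absolute constant. Apply classical PCA to the first $t_0$ samples, and then run (1.3) with $\beta_t=1/(\theta t)$ for $t_0<t\le N$. The final iterate satisfies*

$$\mathbb E\sin^2\angle(\hat u,u)\le\frac VN+\frac V{N^2}\left[\frac{d+C}{\theta^2}\log\frac N{t_0}+Ct_0\right]. \tag{2.4}$$

In model (2.2) with $\log N\le d$, we have $V\asymp W\asymp m$. Appendix D shows that $O(d\log N)$ bits suffice for Theorem 1, and for Theorem 3 after its warm start. Therefore, for fixed $a>0$, large $d$, $N\ge V^{1+a}$ and $Cd\log N\le s\le d^2/C$,

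$$\inf_{s\text{-bit methods}}\ \sup_u\ \mathbb E\sin^2\angle(\hat u,u)=\frac VN+\Theta_a\!\left(\frac{V^2\log N}{N^2}\right). \tag{2.5}$$

Classical PCA has risk at most $V/N+CV^2/N^2$, as also shown in Appendix D. So online PCA can equal classical PCA to first order, and it cannot do so to second order.

### 2.3 Comparison with Existing Works

(a) Liang (2021) removes the logarithm from (1.4) by using decreasing stepsizes. The bound is restricted to a good event, and its leading term is a constant multiple of the coefficient in (1.4) divided by $N$.

(b) Xu and Li (2026) treat general rank and adapt to a vanishing tail spectrum, with a factor $\log^2N$ in the squared error. Our leading term also vanishes with the tail spectrum. Our remainder does not, because $W\ge1$.

(c) Pham, Rinaldo and Sarkar (2026, Theorem 3) give the closest upper bound. For bounded data, their averaged estimator has squared error $C_\alpha\log(1/\delta)V/N$ plus a remainder, with probability $1-\delta$. The remainder contains terms of orders $N^{-2\alpha}$ and $N^{-(2-\alpha)}$, so it is at best of order $N^{-4/3}$. Their method covers general rank and needs no eigengap information, whereas ours uses $\Delta$ and $\bar\lambda$.

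| Result | Leading term | Remainder in $N$ | Guarantee |
|---|---|---|---|
| Li et al. (2018) | $CW\log N/N$ | absorbed | on a good event |
| Liang (2021) | $CW/N$ | lower order | on a good event |
| Pham et al. (2026) | $C_\alpha\log(1/\delta)V/N$ | $\widetilde O(N^{-4/3})$ | probability $1-\delta$ |
| Theorem 1 | $V/N$ | $O(N^{-2}\log N)$ | full expectation |
| Theorem 2 | $V/N$ | $\Omega(N^{-2}\log N)$ | lower bound, $o(d^2)$ bits |

Table 1: Bounds on the squared error of the estimated principal component.

## 3 Proofs of Main Results

We first state the propositions each proof needs. They are proved in Appendices A–C.

### 3.1 Proof of Theorem 1

Work in the eigenbasis, so that $u^*=e_1$. Put $H=\lambda_1I-\Sigma$, with pseudoinverse $H^+$, and let $\Xi_t=X_tX_t^\top-\Sigma$ and $\Lambda=m\log N$. For fixed vectors $a,b$, Assumption 1 gives

$$\|a^\top\Xi_tb\|_{\psi_1}\le C\,(a^\top\Sigma a)^{1/2}(b^\top\Sigma b)^{1/2}. \tag{3.1}$$

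We will repeatedly use

$$\mathbb E\|\Xi_tb\|^2\le Cm\Delta^2\|b\|^2,\qquad \mathbb E\|H^+\Xi_tb\|^2\le CW\|b\|^2,\qquad 1\le\frac{\lambda_1^2}{\Delta^2}\le W\le m. \tag{3.2}$$

In particular, $V=\mathbb E\|H^+\Xi_te_1\|^2\le CW$. Define $\alpha_t^2=p_t^\top Hp_t/\Delta$, so that $\|p_{t\perp}\|\le\alpha_t$.

**Proposition 1.** *With probability at least $1-N^{-2}$, the pilot sequence agrees, up to one common sign, with a predictable sequence of unit vectors that is constant for $t>n$ and satisfies, for $1\le t\le T$,*

$$[p_t]_1>0,\qquad \alpha_t^2\le\min\left\{\frac1{400},\frac{Cm}{t+m}\right\},\qquad \mathbb E\|p_{t\perp}\|^2\le\frac{CW}{t+m}. \tag{3.3}$$

Changing the common sign only changes the sign of the output. We may therefore run Step 3 with the sequence in Proposition 1, at a cost of $N^{-2}$ in risk. Write $p$ and $\alpha$ for the values of $p_t$ and $\alpha_t$ after time $n$. The residual has increments

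$$y_t-y_{t-1}=-Hw_t+\Delta\alpha_t^2w_t+\xi_t,\qquad \xi_t=\Xi_tw_t-(p_t^\top\Xi_tp_t)w_t, \tag{3.4}$$

and $\mathbb E_{t-1}\xi_t=0$. Summing (3.4) shows that a small final residual makes $S_{T\perp}$ close to the martingale $L=\sum_{t\le T}H^+\xi_t$. The next proposition makes this precise.

**Proposition 2.** *Under (3.3), we have $\sum_t\mathbb E\|v_t\|^2\le C\Lambda$. Moreover, $S_{T\perp}=L+R$ with*

$$\mathbb E\|R\|^2+|\mathbb E\langle L,R\rangle|\le CW\Lambda .$$

*Proof of Theorem 1.* Put $\delta_t=\alpha_t^2+\|v_t\|^2$. Then $\sum_t\mathbb E\delta_t\le C\Lambda$ and $\|w_t-e_1\|^2\le C\delta_t$. Decompose $H^+\xi_t=\ell_t+\ell_t'+\ell_t''$, where

$$
\begin{aligned}
\ell_t&=H^+\Xi_te_1,\\
\ell_t'&=H^+\big(\Xi_t-(e_1^\top\Xi_te_1)I\big)(w_t-e_1),\\
\ell_t''&=\big((e_1-p_t)^\top\Xi_t(e_1+p_t)\big)H^+(w_t-e_1).
\end{aligned}
$$

By (3.1) and (3.2), their conditional second moments are $V$, at most $CW\delta_t$, and at most $CW\alpha_t^2\delta_t$.

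The term $\ell_t'$ is linear in $w_t-e_1$. Hence $\mathbb E_{t-1}\langle\ell_t,\ell_t'\rangle=b^\top(w_t-e_1)$ for a deterministic vector $b$ that does not depend on $t$, with $\|b\|\le CW$. Applying Cauchy–Schwarz to the other cross terms and summing over $t$ gives

$$\mathbb E\|L\|^2\le TV+2b^\top(\mathbb ES_T-Te_1)+CW\Lambda. \tag{3.5}$$

Since $\mathbb EL=0$, we have $\|\mathbb ES_{T\perp}\|=\|\mathbb ER\|\le C\sqrt{W\Lambda}\le C\Lambda$. Since $v_t\perp p_t$,

$$|[w_t]_1-1|\le1-[p_t]_1+\|v_t\|\,\|p_t-e_1\|\le C\delta_t .$$

Thus $\|\mathbb ES_T-Te_1\|\le C\Lambda$. By (3.5) and Proposition 2,

$$\mathbb E\|S_{T\perp}\|^2\le NV+CW\Lambda .$$

Every $v_t$ is orthogonal to $p$, so (3.3) gives the deterministic bound

$$\|S_T\|\ge p^\top S_T=\sum_tp^\top p_t\ge T-2\sum_t(\alpha^2+\alpha_t^2)\ge N-C\Lambda .$$

The risk is therefore at most $(NV+CW\Lambda)/(N-C\Lambda)^2+N^{-2}$. For large $C_1$, this proves (2.1). ∎

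### 3.2 Proofs of Theorems 2 and 3

In model (2.2), give $u$ the uniform prior and set

$$Y_i=(X_i^\top u)(I-uu^\top)X_i .$$

The gradient of the log-likelihood on the sphere is $\frac\theta{1+\theta}\sum_iY_i$. Also $\mathbb E[Y_i\mid u]=0$ and $\mathbb E\|Y_i\|^2=(1+\theta)(d-1)$. The next proposition says that a short message cannot retain the whole score of a block.

**Proposition 3.** *For $\varepsilon\in(0,1/10)$ there is $C_\varepsilon$ such that the following holds when $d\ge C_\varepsilon$, $s\le d^2/C_\varepsilon$, $t\ge C_\varepsilon V$ and $d\le k<t$. Let $M\in\{0,1\}^s$ be a function of $X_1,\dots,X_t$, and let $\psi$ be a function of $(u,X_1,\dots,X_{t-k},M)$. Then*

$$\mathbb E\Big\|\sum_{i=t-k+1}^tY_i-\psi\Big\|^2\ge(1-C\varepsilon)\frac{kdV}t .$$

*Proof of Theorem 2.* We bound the Bayes risk $\varrho$, so we may fix the random tape. Let $\mathcal H_t$ be generated by $u$, the first $t_0$ samples, and the state at time $t$. Put $\Psi_t=\mathbb E[\sum_{i\le t}Y_i\mid\mathcal H_t]$.

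Take $t_0\le t'<t$, and let $Y=\sum_{t'<i\le t}Y_i$ and $\psi=\mathbb E[Y\mid\mathcal H_{t'},\mathcal H_t]$. Given $\mathcal H_{t'}$, the new samples are independent of the old ones, and $Y$ has mean zero. It follows that

$$\mathbb E\Big[\sum_{i\le t}Y_i\,\Big|\,\mathcal H_{t'},\mathcal H_t\Big]=\Psi_{t'}+\psi,\qquad \mathbb E\langle\Psi_{t'},\psi\rangle=0 .$$

By Jensen's inequality,

$$\mathbb E\|\Psi_t\|^2\le\mathbb E\|\Psi_{t'}\|^2+\mathbb E\|Y\|^2-\mathbb E\|Y-\psi\|^2. \tag{3.6}$$

Use the endpoints $t_j=\lceil(1+\varepsilon)t_{j-1}\rceil$ for as long as $t_j\le N$. For large $C_\varepsilon$, each block has at least $d$ samples, and

$$\sum_j\frac{t_j-t_{j-1}}{t_j}\ge(1-2\varepsilon)\log\frac N{t_0}-1 .$$

Apply Proposition 3 to each block. On the final incomplete block, drop the last term of (3.6). After rescaling $\varepsilon$, we obtain

$$\mathbb E\|\Psi_N\|^2\le(1+\theta)(d-1)(N-D),\qquad D=(1-\varepsilon)\frac d{\theta^2}\log\frac N{t_0}-2V. \tag{3.7}$$

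In particular, $D\le N$.

For fixed data, $f(u)=(\hat u^\top u)^2$ has spherical Laplacian $2-2df$, and $\|\nabla f\|^2=4f(1-f)$. Integration by parts on the sphere gives

$$2(d-1-d\varrho)=\frac\theta{1+\theta}\,\mathbb E\Big\langle\nabla f,\sum_iY_i\Big\rangle=\frac\theta{1+\theta}\,\mathbb E\langle\nabla f,\Psi_N\rangle .$$

Suppose $\varrho\le1/2$. The left side is at least $2(d-1)(1-2\varrho)$, and $\mathbb E\|\nabla f\|^2\le4\varrho$. Cauchy–Schwarz and (3.7) yield $V(1-2\varrho)^2\le\varrho(N-D)$. Therefore

$$\varrho\ge\frac V{N-D+4V}\ge\frac VN+\frac{V(D-4V)}{N^2}.$$

If $\varrho>1/2$, the same conclusion holds because the middle expression is at most $1/4$. ∎

*Proof of Theorem 3.* Take $u=e_1$, and represent the iterate by the direction of $e_1+x$ with $x\perp e_1$. One step is

$$x'=x+\frac{\beta b}{1+\beta a},\qquad a=z[X]_1,\quad b=z(X_\perp-[X]_1x),\quad z=X^\top(e_1+x).$$

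We first remove events of total probability $O(N^{-2})$.

- By Gaussian covariance concentration (Vershynin, 2010) and the Davis–Kahan inequality, $\|x_{t_0}\|^2\le CV/t_0\le1/4$ except with probability $2e^{-4d}$.
- Both $\max_t\beta_t$ and $\sum_t\beta_t^2$ are at most $1/(C_2(d-1))$. Inequality (A.2) below then keeps $\|x_t\|\le1$ for all $t$, except with probability $N^{-4}$.
- When $\|x\|\le1$, the event $|\beta_ta|>1/2$ has conditional probability at most $2e^{-4d}$.

Stop the process at the first failure. Let $\varrho_t$ be the expectation of $\|x_t\|^2$ over the event that it survives through time $t$.

When $|\beta a|\le1/2$, Taylor expansion gives

$$\|x'\|^2\le\|x\|^2+2\beta(1-\beta a)x^\top b+\beta^2\|b\|^2+C\beta^3\big(a^2|x^\top b|+|a|\,\|b\|^2\big).$$

For $C\ge12$, the right side is also nonnegative when $|\beta a|>1/2$, so we may take its full expectation. For $\|x\|\le1$, Gaussian moment calculations give

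$$\mathbb E\,x^\top b=-\theta\|x\|^2,\qquad |\mathbb E\,a\,x^\top b|\le C\|x\|^2,\qquad \mathbb E\|b\|^2\le\theta^2V+(d+C)\|x\|^2 .$$

The last term of the expansion has mean at most $C\beta^3d$. Hence $q_t=t(t-1)\varrho_t$ satisfies

$$q_t\le q_{t-1}+V+\frac{d+C}{\theta^2}\varrho_{t-1}+\frac{CV}{\theta t},\qquad q_{t_0}\le CVt_0. \tag{3.8}$$

Since $\sum_{t>t_0}V/t^2\le1$, the discrete Gronwall inequality gives $q_t\le CVt$. Substituting this into (3.8) gives $q_t\le Vt+CVt_0+CV^2\log(t/t_0)$. Consequently,

$$\sum_{t_0\le t<N}\varrho_t\le V\log(N/t_0)+CV .$$

Sum (3.8) once more, divide by $N(N-1)$, and add the failure probability. This gives (2.4). ∎

## 4 Summary

Online PCA with subgaussian data can attain the exact leading risk of classical PCA from a random start, using linear storage. Its next term is larger by a logarithmic factor, and in the spiked model no method with subquadratic memory avoids this. We have identified the constant of that term only for the spiked model with a warm start. Its value for a general unknown spectrum remains open, as does attaining (2.1) without the inputs $\Delta$ and $\bar\lambda$.

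## A Analysis of the Pilot

We use the martingale Bernstein inequality (Li et al., 2018, Lemmas 7 and 8). If martingale differences have conditional $\psi_1$ norms bounded by deterministic numbers $a_i$, then with probability at least $1-2e^{-h}$ their sum has absolute value at most $C((h\sum_ia_i^2)^{1/2}+h\max_ia_i)$.

Consider at most $N$ Oja steps from a unit vector $z_0$, with deterministic stepsizes. The iterate is the direction of

$$z_t=\frac{I+\beta_tX_tX_t^\top}{1+\beta_t\lambda_1}\,z_{t-1}.$$

Let $D_t=(I+\beta_t\Sigma)/(1+\beta_t\lambda_1)$. This is a diagonal contraction that fixes $e_1$. Define

$$\zeta_t=\sum_{i\le t}\frac{\beta_i}{1+\beta_i\lambda_1}D_t\cdots D_{i+1}\,\Xi_iz_{i-1}\mathbf 1_{\{\|z_{i-1}\|\le2\}}. \tag{A.1}$$

Set $h=7(d+\log N)$. Apply (3.1) and Bernstein's inequality on a $1/2$-net of the sphere, and take a union bound over the net and over $t$. With probability at least $1-N^{-4}/2$,

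$$\max_t\|\zeta_t\|\le C\lambda_1\Big(\big(h\textstyle\sum_i\beta_i^2\big)^{1/2}+h\max_i\beta_i\Big). \tag{A.2}$$

If this bound is at most one, induction shows that every indicator in (A.1) equals one. Then $z_t=D_t\cdots D_1z_0+\zeta_t$.

**Lemma 1.** *Consider an epoch of length $k\ge n_0$, and put $\tau_k=\sqrt{n_0/k}/100$. Conditionally on its start, $\mathbb E\|\zeta_{k\perp}\|^2\le CW/k$, and with probability at least $1-N^{-4}$,*

$$z_k=D^kz_0+\zeta_k,\qquad \|\zeta_k\|\le\tau_k,\qquad \|H^{1/2}\zeta_k\|\le\sqrt\Delta\,\tau_k .$$

*Also, $\|(D^kz_0)_\perp\|\le e^{-6}\|z_{0\perp}\|$ and $\|H^{1/2}D^kz_0\|\le e^{-6}\sqrt\Delta\,\|z_{0\perp}\|$.*

*Proof.* Write $h_j=\lambda_1-\lambda_j\ge\Delta$ for $j\ge2$. Since $\beta\lambda_1\le1$, we have $0\le D_{jj}\le1-\beta h_j/2$. Thus $D_{jj}^k\le e^{-6h_j/\Delta}$, which gives the last two claims.

We also have $\sum_{i\ge0}D_{jj}^{2i}\le2/(\beta h_j)$. Orthogonality of the terms in (A.1) gives

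$$\mathbb E\|\zeta_{k\perp}\|^2\le C\beta\sum_{j\ge2}\frac{\lambda_1\lambda_j}{h_j}\le \frac{CW}k .$$

The right side of (A.2) is at most $C\sqrt{m/k}$. For a unit vector $v$, the numbers $\|D^iH^{1/2}v\|$ are at most $\sqrt{\lambda_1}$, and their squares sum to at most $2/\beta$. The same Bernstein and net argument therefore gives

$$\|H^{1/2}\zeta_k\|\le C\lambda_1\sqrt{\beta h}\,\big(1+\sqrt{\beta\lambda_1h}\big)\le C\sqrt{\Delta m/k}.$$

These constants do not depend on $C_0$, so a large $C_0$ completes the proof. ∎

*Proof of Proposition 1.* Call an epoch *good* if the event in Lemma 1 holds. A good epoch has two possible outcomes.

- If $|[z_0]_1|\le1/4$, then $\|z_k\|\le1/3$.
- If $|[z_0]_1|>1/4$, the first coordinate keeps its sign, and after normalization its absolute value is at least $0.99$.

We use the adjoint argument of Jain et al. (2016) to show that the second case occurs. Let $B$ be the product of the rescaled update matrices over the first $J$ epochs. If started from $e_1$, each good epoch multiplies the first coordinate by at least $0.98$. The factors of $B$ are independent, identically distributed and symmetric, so $B^\top$ has the law of $B$. Hence $\|B^\top e_1\|\ge0.98^J$ except with probability $JN^{-4}$.

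Suppose that, from the random start $z_0$, all $J$ epochs are good and fall in the first case. Then $|(B^\top e_1)^\top z_0|\le\|Bz_0\|\le3^{-J}$. Since $z_0$ is uniform and independent of $B$, this has probability at most $JN^{-4}+C\sqrt d\,2^{-J}$.

There are $O(\log N)$ epochs in all. So, with probability at least $1-N^{-2}$, every epoch is good and the first coordinate has absolute value at least $0.99$ from the end of epoch $J$ onward. Choose its sign to be positive. At any epoch end by which one of these conditions has failed, replace the pilot by $e_1$. The modified sequence is predictable.

Consider a later good epoch of length $k$, with normalized input $q$ and output $q'$. Here $\|z_k\|\ge1/2$, so

$$\Delta^{-1/2}\|H^{1/2}q'\|\le\frac{\|q_\perp\|}{200}+2\tau_k,\qquad \|q'_\perp\|\le\frac{\|q_\perp\|}{200}+2\|\zeta_{k\perp}\| .$$

Epoch lengths at most double. By induction, the first inequality gives $\Delta^{-1/2}\|H^{1/2}q'\|\le3\tau_k\le0.03$. The second gives $\mathbb E\|q_\perp'\|^2\le CW/k$ from epoch $2J$ onward, because $200^{-J}\le1/N$.

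Finally, $n\ge T/5$, so each $p_t$ comes from an epoch of length at least $(t+n_0)/C$. This proves (3.3). ∎

## B Analysis of the Residual Feedback

We prove Proposition 2. Let $P=I-pp^\top$ and $r_t=Py_t$. Regard $K=P(H-\Delta\alpha^2I)P$ as an operator on $p^\perp$. For $t>n$, equation (3.4) becomes

$$r_t=(I-\eta_tK)r_{t-1}-PHp+P\xi_t,\qquad v_t=\eta_tr_{t-1}. \tag{B.1}$$

For $z\perp p$ we have $\|z_\perp\|\ge[p]_1\|z\|$. Hence

$$\lambda_1\|z\|^2\ge z^\top Kz\ge0.99\,z^\top Hz\ge\tfrac12\Delta\|z\|^2. \tag{B.2}$$

Also $\eta_t\lambda_1\le1$, $\alpha^2\le Cm/N$ and $\mathbb E\|p_\perp\|^2\le CW/N$.

### B.1 The size of the feedback

On $p^\perp$, set $\|r\|_*^2=r^\top K^{-1}r$. By (B.2),

$$\|r\|_*^2\le\frac2\Delta\|r\|^2,\qquad \|PHx\|_*\le2\|H^{1/2}x\|,\qquad \|(I-\eta_tK)r\|_*^2\le\|r\|_*^2-\eta_t\|r\|^2 .$$

Let $\mathcal E_t=\eta_{t+1}\mathbb E\|r_t\|_*^2$, using the formula for $\eta_t$ also at $t=T+1$. Summing (3.4) up to time $n$ gives

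$$\mathbb E\|r_n\|_*^2\le C\Delta\,\mathbb E\Big(\sum_{t\le n}\alpha_t\Big)^2+\frac C\Delta\,\mathbb E\Big\|\sum_{t\le n}\xi_t\Big\|^2\le C\Delta mN .$$

Thus $\mathcal E_n\le Cm$.

In (B.1), separate the term $PHp$ by Young's inequality with parameter $\eta_t\Delta/8$. Since $\eta_{t+1}/\eta_t\le1+\eta_t\Delta/16$, the two resulting factors have product at most $1+\eta_t\Delta/4$. Using $\|w_t\|^2=1+\|v_t\|^2$, we obtain

$$\mathcal E_t\le\mathcal E_{t-1}-\tfrac12\mathbb E\|v_t\|^2+C\,\mathbb E\alpha^2+C'\eta_t\Delta m\,(1+\mathbb E\|v_t\|^2).$$

Here $C'$ does not depend on $C_0$. For large $C_0$, we have $C'\eta_t\Delta m\le32C'/C_0\le1/4$. Summing and using $\sum_t\eta_t\Delta\le C\log N$ gives

$$\sum_t\mathbb E\|v_t\|^2\le C\Lambda. \tag{B.3}$$

Since $\mathbb E_{t-1}\|H^+\xi_t\|^2\le CW\|w_t\|^2$, it follows that $\|L\|_{L^2}\le C\sqrt{WN}$.

### B.2 The remainder

Define

$$Ax=H^+x-\frac{[x]_1}{[p]_1}H^+p .$$

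Then $Ap=0$, $AHx=x_\perp$ and $\|A\|\le2/\Delta$.

If $z=K^{-1}Px$, then $x-(H-\Delta\alpha^2I)z$ is a multiple of $p$. Hence $Ax=z_\perp-\Delta\alpha^2Az$, and so $0.99\|z\|\le\|Ax\|\le1.01\|z\|$.

The operators $\Phi_t=\prod_{i=t+1}^T(I-\eta_iK)$ commute with $K$. The preceding comparison and (B.2) therefore give, for $n\le t\le T$,

$$\|A\Phi_tPx\|\le2\phi_t\|Ax\|,\qquad \phi_t=\Big(\frac{n_0}{T-t+n_0}\Big)^{16}. \tag{B.4}$$

Note that $\sum_t\phi_t\le Cm$ and $\phi_n\le Cm/N$.

Sum (3.4), apply $A$, and expand $Ay_T=Ar_T$ by (B.1). This yields the exact identity

$$S_{T\perp}=L+R_1-R_2-R_3-R_4+R_5,$$

where

$$
\begin{aligned}
R_1&=\sum_{t\le n}\Delta\alpha_t^2H^+p_t,\qquad R_2=\sum_{t>n}A\Phi_tP\xi_t,\\
R_3&=\frac{H^+p}{[p]_1}\Big(\sum_{t\le T}[\xi_t]_1+\sum_{t\le n}\Delta\alpha_t^2[p_t]_1\Big),\\
R_4&=A\Phi_nPy_n-\sum_{t>n}A\Phi_tPHp,\qquad R_5=\Delta\alpha^2A\sum_tv_t .
\end{aligned}
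$$

It suffices to prove $\mathbb E\|R_i\|^2+|\mathbb E\langle L,R_i\rangle|\le CW\Lambda$ for each $i$. For $i=3,4,5$ we prove

$$\|R_i\|_{L^2}\le C\Lambda\sqrt{W/N}. \tag{B.5}$$

This is enough by Cauchy–Schwarz and $\Lambda\le N$.

*The term $R_1$.* Its $t$th summand has $L^2$ norm at most $Cm\sqrt W(t+m)^{-3/2}$. Thus $\|R_1\|_{L^2}\le C\sqrt{Wm}$. That summand is predictable, so it correlates only with the first $t-1$ increments of $L$. Their sum has $L^2$ norm at most $C\sqrt{Wt}$. Therefore

$$|\mathbb E\langle L,R_1\rangle|\le CWm\sum_t(t+m)^{-1}\le CW\Lambda .$$

*The term $R_2$.* The operators $A$ and $\Phi_t$ are known at time $n$, so $R_2$ is a sum of martingale differences. For $t>n$, we have $\mathbb E_{t-1}\|A\xi_t\|^2\le CW\|w_t\|^2$. Orthogonality, (B.3) and (B.4) give

$$\mathbb E\|R_2\|^2+|\mathbb E\langle L,R_2\rangle|\le CW\sum_{t>n}\phi_t\,(1+\mathbb E\|v_t\|^2)\le CW\Lambda .$$

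*The term $R_3$.* We can write

$$[\xi_t]_1=e_1^\top\Xi_tw_{t\perp}+\big((e_1-p_t)^\top\Xi_t(e_1+p_t)\big)[w_t]_1 .$$

Its conditional second moment is at most $C\lambda_1^2(\alpha_t^2+\|v_t\|^2)$. Hence $\|\sum_t[\xi_t]_1\|_{L^2}\le C\lambda_1\sqrt\Lambda$.

For this first sum in $R_3$, use the deterministic bound $\|H^+p\|\le C\Delta^{-1}\sqrt{m/N}$. The second sum is deterministically at most $C\Delta\Lambda$, and for it use $\|H^+p\|_{L^2}\le C\Delta^{-1}\sqrt{W/N}$. Together these give (B.5).

*The term $R_4$.* By (3.4),

$$Ay_n=-\sum_{t\le n}p_{t\perp}+\sum_{t\le n}\Delta\alpha_t^2Ap_t+A\sum_{t\le n}\xi_t .$$

We have $\Delta\|Ap_t\|\le\|p_{t\perp}\|+2\|p_\perp\|$ and $\|Ax\|\le\|H^+x\|+|[x]_1|/\Delta$. By (3.2) and (3.3), each of the three sums has $L^2$ norm at most $C\sqrt{WN}$. Now (B.4) gives

$$\|R_4\|_{L^2}\le2\phi_n\|Ay_n\|_{L^2}+2\|p_\perp\|_{L^2}\sum_t\phi_t\le Cm\sqrt{W/N}.$$

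*The term $R_5$.* Since $\sum_tv_t$ is orthogonal to $p$,

$$\Big\|\sum_tv_t\Big\|\le2\|S_{T\perp}\|+2\sum_t\|p_{t\perp}\| .$$

Thus $\|R_5\|_{L^2}\le C(m/N)(\|S_{T\perp}\|_{L^2}+\sqrt{WN})$. The identity for $S_{T\perp}$ and the preceding estimates then imply

$$\|S_{T\perp}\|_{L^2}\le C\sqrt{WN}+C(m/N)\|S_{T\perp}\|_{L^2}.$$

For large $C_1$, the last term can be absorbed into the left side. This gives (B.5) for $R_5$ and completes the proof of Proposition 2. ∎

## C Information Lost in One Block

We prove Proposition 3. Write $Y=\sum_{i=t-k+1}^tY_i$.

**Step 1: localization.** Put $\sigma^2=V/(\varepsilon t)$, which is less than one for large $C_\varepsilon$. Generate the uniform vector $u$ as

$$u=\sqrt{1-\sigma^2}\,u_0+\sigma\omega,$$

where $u_0$ is uniform and $\omega$ is a uniform unit vector in $u_0^\perp$.

The variables $a_i=X_i^\top u_0$ are independent $N(0,\kappa)$ with $\kappa=1+\theta(1-\sigma^2)$. They are independent of $(u_0,\omega)$. Given $(u_0,\omega,a)$, the components of the samples in $u_0^\perp$ are independent, with laws

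$$N(\gamma a_i\omega,\ I+\theta'\omega\omega^\top),\qquad \gamma=\frac{\theta\sigma\sqrt{1-\sigma^2}}\kappa,\qquad \theta'=\frac{\theta\sigma^2}\kappa .$$

Regard the first $t-k$ samples and the last $k$ samples as the rows of two matrices. Multiply each on the left by an orthogonal matrix, determined by $a$, that moves the entire $u_0$ component into its first row.

The components $b_1,b_2$ of these two first rows in $u_0^\perp$ have means $\gamma\|a^{(1)}\|\omega$ and $\gamma\|a^{(2)}\|\omega$, where $a^{(1)},a^{(2)}$ are the two parts of $a$. The other $t-2$ rows are independent $N(0,I+\theta'\omega\omega^\top)$ vectors in $u_0^\perp$.

Let $\mathbb Q$ be the law obtained by replacing these other rows with independent standard Gaussian vectors in $u_0^\perp$. Then

$$\mathrm{KL}(\mathbb P\|\mathbb Q)\le\frac{t\theta'^2}4\le\frac d{\varepsilon^2C_\varepsilon}. \tag{C.1}$$

**Step 2: the remaining uncertainty.** Let $F=\operatorname{span}(u_0,b_1,b_2)$, and write $u=P_Fu+\rho\nu$ with $\nu\in F^\perp$ a unit vector. Let $\mathcal G$ be generated by $(u_0,a,b_1,b_2,P_Fu)$. By rotational symmetry, $\nu$ is uniform on the sphere of $F^\perp$ given $\mathcal G$. Under $\mathbb Q$, it is also independent of the other $t-2$ rows.

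Write $b_j=\mu_j\omega+g_j$, with $g_1,g_2$ independent standard Gaussian vectors orthogonal to $u_0$ and $\omega$. Let $\Gamma$ be their $2\times2$ Gram matrix. Then

$$\rho^2=\sigma^2\min_{x\in\mathbb R^2}\big\{(1-\mu^\top x)^2+x^\top\Gamma x\big\}=\frac{\sigma^2}{1+\mu^\top\Gamma^{-1}\mu}.$$

We have $\gamma^2\kappa t\le(d-1)/\varepsilon$, and each $\mu_j$ has conditional variance at most $2$. Moreover, $\|a\|^2/(\kappa t)$ and $\Gamma/d$ concentrate at $1$ and $I$. By Chebyshev's inequality, for large $C_\varepsilon$ we have $\mu^\top\Gamma^{-1}\mu\le1+1/\varepsilon$ with probability at least $1-\varepsilon$. On that event,

$$\rho^2\ge(1-2\varepsilon)V/t. \tag{C.2}$$

**Step 3: prediction under $\mathbb Q$.** Define

$$\mathcal B=\big\{\|Y-\psi\|<(1-3\varepsilon)\rho\sqrt{kd}\big\}.$$

Condition on $\mathcal G$ and on the first $t-k$ samples. The sum of $X_iX_i^\top$ over the block is then a known rank-one matrix plus a standard Wishart matrix $G$ on $u_0^\perp$ with $k-1$ degrees of freedom.

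We use the Wishart Schur complement decomposition (Muirhead, 1982, Theorem 3.2.10). If a fixed subspace $E$ contains $u_0$ and has dimension $j$, then $G=G_E+\widetilde G$. Here $G_E$ is a function of $GP_E$, and $\widetilde G$ is a standard Wishart matrix on $E^\perp$ with $k-j$ degrees of freedom, independent of $GP_E$.

Draw $\ell=\lfloor\varepsilon d\rfloor-3$ independent copies $\nu_1,\dots,\nu_\ell$ of $\nu$, keeping the data unchanged. Fix a value of the message in $\psi$, and let $\mathcal B_i$ be the resulting event for $u^{(i)}=P_Fu+\rho\nu_i$.

At stage $i$, take $E=F+\operatorname{span}(\nu_1,\dots,\nu_{i-1})$, which has dimension $j=i+2$. The events $\mathcal B_1,\dots,\mathcal B_{i-1}$ are determined by the earlier copies and $GP_E$. Given these and $\nu_i$, project the $i$th prediction error onto $(E+\operatorname{span}\nu_i)^\perp$. The result is a known vector plus

$$\rho\,\|P_{E^\perp}\nu_i\|\,\chi_{k-j}\,g,\qquad g\sim N(0,I_{d-j-1}),$$

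where $\chi_{k-j}$ is a chi variable independent of $g$.

Shifting a centered Gaussian vector cannot increase its probability of lying in a centered ball. The variables $\|P_{E^\perp}\nu_i\|^2$, $\chi_{k-j}^2/k$ and $\|g\|^2/d$ have means at least $1-\varepsilon$. By chi-square tail bounds, each is at least $1-2\varepsilon$ except with probability $2e^{-\varepsilon^2d/C}$. Since $(1-2\varepsilon)^{3/2}\ge1-3\varepsilon$, the conditional probability of $\mathcal B_i$ given the earlier stages is at most $6e^{-\varepsilon^2d/C}$.

The actual message is a function of the data, so it is the same for all copies. Given the data, the copies are independent. Jensen's inequality and a union bound over the messages therefore give

$$\mathbb Q(\mathcal B)^\ell\le2^s\big(6e^{-\varepsilon^2d/C}\big)^\ell .$$

For large $C_\varepsilon$, this implies $\mathbb Q(\mathcal B)\le e^{-\varepsilon^2d/(2C)}$.

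**Step 4: return to $\mathbb P$.** By (C.1) and the data-processing inequality,

$$\mathbb P(\mathcal B)\le\frac{\mathrm{KL}(\mathbb P\|\mathbb Q)+\log2}{\log(1/\mathbb Q(\mathcal B))}\le\varepsilon$$

for large $C_\varepsilon$. Together with (C.2), this gives

$$\mathbb E\|Y-\psi\|^2\ge(1-2\varepsilon)^2(1-3\varepsilon)^2\,\frac{kdV}t,$$

which proves Proposition 3. ∎

## D Auxiliary Facts for the Spiked Model

### D.1 Classical PCA

Let $N\ge V$ and $u=e_1$. Put $E=\widehat\Sigma-\Sigma$, and write its blocks as $E_{11}$, $b=E_{\perp1}$ and $E_{\perp\perp}$. Set $F=E_{11}I-E_{\perp\perp}$.

Suppose $\|E\|\le\theta/4$. The top eigenvector is proportional to $(1,x)$, where $x=(\hat\lambda_1I-\widehat\Sigma_{\perp\perp})^{-1}b$. Since $\hat\lambda_1\ge\widehat\Sigma_{11}$, we have $\|x\|^2\le b^\top(\theta I+F)^{-2}b$. Expanding the inverse gives

$$\sin^2\angle(\hat u,u)\le\theta^{-2}\|b\|^2-2\theta^{-3}b^\top Fb+C\theta^{-4}\|E\|^4 .$$

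For large $C$, this inequality also holds when $\|E\|>\theta/4$, because its right side is then at least one.

The first term has mean $V/N$. In $\mathbb E\,b^\top Fb$, only terms with three equal sample indices survive, so this mean is $O(d^2/N^2)$. Finally, $\mathbb E\|E\|^4\le Cd^2/N^2$ (Vershynin, 2010). The risk is therefore at most $V/N+CV^2/N^2$.

### D.2 Finite precision

Take $\Delta=\theta$ and $\bar\lambda=2$. Round each stored coordinate to a multiple of $N^{-Q}$, where $Q$ is a large absolute constant. The constants $C$ below do not depend on $Q$.

The rescaled Oja recursion of Appendix A is linear. For a given pilot, (B.1) is affine. In both cases, one step multiplies the conditional second moment of a perturbation by at most $1+Cd\gamma_t^2$, where $\gamma_t$ is the stepsize. All our schedules satisfy $d\sum_t\gamma_t^2\le C\log N$. Hence the accumulated rounding error has $L^2$ norm at most $N^{C-Q}$.

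Whenever the exact rescaled Oja vector is used, its norm is at least $N^{-C}$, outside an event of probability $O(N^{-2})$. For Algorithm 1, the adjoint argument gives this at the end of epoch $J$, and each of the $O(\log N)$ later epochs retains at least half the norm. For Theorem 3, it follows from (A.2).

For large $Q$, the normalized iterates therefore change by at most $N^{-4}$, outside an event of probability $O(N^{-2})$. The rounded pilots still satisfy (3.3), after the same replacement on failure. Since $\|S_T\|\ge N/2$, rounding in Step 3 changes the risk by $O(N^{-2})$.

All stored quantities have second moments at most $N^C$. By Markov's inequality, limiting their magnitudes to $N^Q$ also costs $O(N^{-2})$. Thus (2.1) and (2.4) hold with $O(d\log N)$ bits.
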